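\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\N}{\mathcal{N}}

\title{Strong Equilibria for Timing Games\\ in Responsive Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader in a responsive consensus protocol can earn more by holding back its block. Alpturer, Babel and Saraf counter this with a block reward that decreases in the round duration reported by the validators. Under their rule, prompt proposing and truthful reporting form an equilibrium, but two validators can already gain by lying together. We work in their model, with long-run average utilities, exogenous latencies, and honest timeouts and vote aggregation. Under the same condition on the value of delay, we give a reward rule for which this behavior is a \emph{strong} equilibrium: no coalition of any size gains from any deviation, even with side payments. The rule divides a fixed pot over epochs of growing length and uses no knowledge of the latencies. If $b_0$ is the maximum block reward of the earlier rule, then $2b_0$ per block always suffices. With a different threshold, the rule withstands a coalition of size $s$ together with $f$ faulty voters whenever $s+2f<n$.

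We also prove three lower bounds for rules that see only leaders and votes, with a two-thirds quorum and $n\ge14$ validators. A strong equilibrium on every network requires $2b_0$ per block. Robustness with $s,f\ge1$ and $s+2f\ge n$ requires $nb_0$. A rule with bounded memory requires $nb_0$ in the worst case just to resist pairs.
\end{abstract}

\section{Introduction}

In an optimistically responsive protocol such as HotStuff~\cite{YMRGA19}, a leader may propose as soon as it holds a quorum for the previous block. It need not want to. The maximal extractable value (MEV) of a block grows with the time spent building it, which leads to \emph{timing games}~\cite{SSTPSM23}.

Alpturer, Babel and Saraf~\cite{ABS25} model these games for responsive protocols. In their solution, each of the $n$ validators reports how long a round appeared to last. The leader is paid $B(v)=b_0-bv$, where $v$ is the $m$th smallest report, $\tau$ is the timeout, and $b_0=b\tau$. Let $\sigma^*$ be the profile in which everyone proposes at once and reports truthfully, and let $c$ be the quorum size. Their main theorem~\cite[Theorem~4.1]{ABS25} states that $\sigma^*$ is a subgame-perfect Bayes-Nash equilibrium if MEV grows more slowly than $B$ falls and $m>n-c$.

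Truthful reporting is a best response there because a report costs its sender nothing. It does matter to the leader, so a leader and a voter have something to trade. Indeed, \cite[Theorem~5.3]{ABS25} finds that the optimal strategy of a small coalition is to report zero for its members. For coalitions between one third and two thirds of the stake, only an informal argument is given. This leaves the following question.
\textbf{Can prompt proposing and truthful reporting be optimal for every coalition, and how much block reward does that take?}

We answer both parts. The obstacle is that truthful voters disagree, since each report contains the reporter's own latencies. Liars can move an order statistic within the range of that disagreement. Averaging over time does not by itself help, because a voter who is far from leader $i$ consistently finds $i$ slow.

Our rule therefore charges each leader for \emph{two} rounds, its own and the next. The sum of the two reports is the time between receiving the block before $i$'s and the block after it. These two blocks have identically distributed leaders, so their latencies cancel in expectation for every voter, wherever it is located. Over a long epoch, all truthful voters then arrive at the same charge up to lower-order terms. We take the order statistic only at that point. Finally, the charges are used to divide a fixed pot, so that even the coalition of all validators has nothing to gain by lying.

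\subsection{Overview of results}

All results are in the model of~\cite{ABS25}. We change only the map from votes to block rewards.

\paragraph{Strong equilibria.}
Our \emph{pooled rule} has a threshold $m$ and a pot of $\beta$ per round. With $\beta=2b_0$ and epochs of growing length, no coalition of fewer than $m$ validators can increase its joint utility, and neither can the coalition of all $n$ (Theorem~\ref{thm:main}). Setting $m=n$ makes $\sigma^*$ a strong equilibrium. Coalitions may be spread over the network, and may even know all future leaders and latencies. The pot can be lowered to $b_0$ if latencies are deterministic and satisfy the triangle inequality, and prompt rounds last at most $\tau/2$ (Proposition~\ref{prop:pot}). Epochs of fixed length $K$ give an approximate equilibrium with error $O(\sqrt{n\log n/K})$ (Theorem~\ref{thm:fixed}).

\paragraph{Faulty voters and large coalitions.}
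With $m=n$, one malicious voter can destroy the rewards of the others. Taking $m=n-f$ protects against $f$ such voters and a coalition of size $s$ simultaneously, provided $s+2f<n$ (Theorem~\ref{thm:robust}). For $m>n/2$, a coalition of $m$ or more can seize the pot, but all of its best responses still have vanishing average delay (Theorem~\ref{thm:large}). Table~\ref{tab:compare} compares the guarantees.

\paragraph{Lower bounds.}
Consider any rule that sees only leaders and votes and must work on every network, and suppose $\lceil n/2\rceil+3\le c\le n-1$. A strong equilibrium then costs at least $2b_0$ per round, so our pot is optimal (Theorem~\ref{thm:lb-cost}). If $s,f\ge1$ and $s+2f\ge n$, the cost jumps to $nb_0$ (Theorem~\ref{thm:lb-faults}). The same worst-case cost applies to any rule with bounded memory that resists pairs (Theorem~\ref{thm:lb-memory}). At $nb_0$, a static block reward already works.

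\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{3.7cm}l@{}}
\toprule
\textbf{Coalition size} & \textbf{Rule of \cite{ABS25}}, $m=2n/3$ & \textbf{Pooled}, $m=2n/3$ & \textbf{Pooled}, $m=n$\\
\midrule
$1$ & $\sigma^*$ optimal & $\sigma^*$ optimal & $\sigma^*$ optimal\\
$[2,n/3)$ & prompt, but may gain by lying unless co-located & $\sigma^*$ optimal & $\sigma^*$ optimal\\
$[n/3,2n/3)$ & informal argument & $\sigma^*$ optimal & $\sigma^*$ optimal\\
$[2n/3,n]$ & one deviation is unstable, given low latency and no side payments & every best response has vanishing delay & $\sigma^*$ optimal\\
\midrule
Reward per block & at most $b_0$ & $2b_0$ & $2b_0$\\
\bottomrule
\end{tabularx}
\caption{Guarantees for quorum size $c=2n/3$. The last two columns allow side payments.}
\label{tab:compare}
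\end{table}

\subsection{Related work}

\paragraph{Timing incentives.}
The closest work is~\cite{ABS25}. The model, the timeliness vote and the time-decreasing condition are theirs. So is the observation that delay lowers everyone's rate of reward, which our proof uses. Timing games with fixed slots were analyzed by Schwarz-Schilling et al.~\cite{SSTPSM23}. More recently, Rasheed, Desai and Gujar~\cite{RDG26} let two proposers compete in each slot and obtain a prompt Nash equilibrium for homogeneous proposers. Abraham et al.~\cite{AAGNRT26} study equilibrium delays in a multi-leader protocol with a fixed view schedule. Both change the consensus protocol, and their equilibria concern individual deviations.

\paragraph{Rational consensus.}
Strong equilibrium is due to Aumann~\cite{Aum59}. Our notion of robustness adapts that of Abraham, Dolev, Gonen and Halpern~\cite{ADGH06} to faults in voting. Wang, Yu and Fang~\cite{WYF26} give unilateral incentive guarantees for participation in BFT consensus, treating MEV as exogenous.

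\paragraph{Monitoring and collusion.}
Paying agents by relative performance is a classical idea~\cite{Hol82}, as is judging them on long-run statistics~\cite{Rad81,JS07}. Division of a fixed sum by peer reports is studied in~\cite{CMT08}, and prior-free collusion-proof mechanisms for reporting private types in~\cite{Cso25}. Theorem~\ref{thm:lb-memory} follows a theme of Schummer~\cite{Sch00}, that immunity to bribes forces one agent's payoff to be insensitive to another's report.

\paragraph{Clock synchronization.}
Cancelling an unknown offset by adding two opposite measurements is the principle behind round-trip timing~\cite{Cri89}. The proofs of Theorems~\ref{thm:lb-cost} and~\ref{thm:lb-faults} use a form of the shifting argument of Lundelius and Lynch~\cite{LL84}.

\subsection{Roadmap}

Sections~\ref{sec:prelim} and~\ref{sec:model} set out the solution concept and the game. Section~\ref{sec:eq} presents the pooled rule and the main theorem. Section~\ref{sec:coal} treats faulty voters and large coalitions, and Section~\ref{sec:lb} the lower bounds. Sections~\ref{sec:practice} and~\ref{sec:concl} discuss parameters and limitations. The proofs are in Appendices~\ref{apx:eq} to~\ref{apx:lb}.

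\section{Preliminaries}\label{sec:prelim}

\paragraph{Responsive consensus.}
There are $n\ge2$ validators $[n]$ of equal stake, and the quorum size satisfies $n/2<c\le n$. Each round has a uniformly random leader. It may propose once it has the previous block and $c$ approvals of that block. Its proposal succeeds if $c$ validators receive it no more than $\tau$ after they received the previous one.

\paragraph{Strong equilibria.}
A profile \emph{resists} a coalition $C\subseteq[n]$ if no joint deviation by $C$ increases its joint utility. We require this after every history and for all beliefs about past latencies. A profile that resists all singletons is a subgame-perfect Bayes-Nash equilibrium. We call a profile that resists all coalitions a \emph{strong equilibrium}.

Using joint utility amounts to allowing side payments, and it covers both kinds of coalition in~\cite{ABS25}. A whale cannot gain, and a group of separate agents cannot help one member without hurting another.

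\section{Model}\label{sec:model}

We restate the game of~\cite{ABS25} with a general reward rule. As in that paper, timeouts are honest, votes are aggregated honestly, clocks do not drift, and the leader is told the largest delay that avoids a timeout.

\paragraph{Setup.}
A \emph{network} is a family of distributions $L_{i\to k}$ on $[0,\infty)$. For each $r\ge0$, nature draws $\omega_r=(\ell_r,(l^k_r)_k,(u^k_r)_k)$, independently across rounds. Here $\ell_r$ is the leader, $l_r^k\sim L_{\ell_r\to k}$ is the latency of block $r$ to validator $k$, and $u_r^k\sim L_{k\to\ell_r}$ is the latency of $k$'s approval of block $r-1$. Latencies are independent given the leader. Block $0$ is a genesis block, which spares us a special first round. For $r\ge1$, the earliest start time and the maximum delay are
\begin{align*}
S_r&=\max\bigl\{l_{r-1}^{\ell_r},\ \text{$c$th smallest of }(l_{r-1}^k+u_r^k)_k\bigr\},\\
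\Delta_r^*&=\tau-S_r-E_r,\qquad\text{where } E_r=\text{$c$th smallest of }(l_r^k-l_{r-1}^k)_k .
\end{align*}
Throughout, every network is assumed to satisfy $\Delta_r^*\ge0$ almost surely, as in~\cite{ABS25}, and $\Sb:=\E[S_r]>0$, so that utilities are finite.

\subsection{Formal game}

Round $r\ge1$ proceeds as follows.
\begin{enumerate}
\item The leader learns $\Delta_r^*$ and picks a delay $\Delta_r\in[0,\Delta_r^*]$. The round lasts $S_r+\Delta_r$, and the leader collects MEV $M(S_r+\Delta_r)$.
\item Each validator $k$ observes the duration
\[
V_r^k=S_r+\Delta_r+l_r^k-l_{r-1}^k
\]
and casts a timeliness vote $v_r^k\in\mathbb{R}$. Both may be negative.
\item The reward rule makes any payments that are due.
\end{enumerate}
The profile $\sigma^*$ sets $\Delta_r=0$ and $v_r^k=V_r^k$ after every history.

\subsection{Utilities and coalitions}

\paragraph{Rewards.}
Fix $b>0$ and let $b_0=b\tau$. The function $M:[0,\infty)\to(0,\infty)$ is increasing. We say that it satisfies the \emph{time-decreasing condition} if $M(x)-bx$ is decreasing. This is the hypothesis of~\cite[Theorem~4.1]{ABS25}, and it gives
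\begin{equation}\label{eq:mev}
M(S_r+\Delta_r)\le M(S_r)+b\Delta_r .
\end{equation}
A \emph{reward rule} pays nonnegative block rewards as a measurable function of the \emph{transcript}, that is, the leaders and votes so far. Like the rule of~\cite{ABS25}, it may depend on $n,c,b,\tau$, but not on the network or on $M$.

\paragraph{Long-run utility.}
Let $W_C(R)$ be the total MEV and block reward received by members of $C$ in the first $R$ rounds. Let $X(R)=\sum_{r=1}^R\Delta_r$ be the total delay and $T(R)=X(R)+\sum_{r=1}^RS_r$ the elapsed time. The joint utility of $C$ is
\[
U_C=\E\Bigl[\liminf_{R\to\infty}W_C(R)/T(R)\Bigr].
\]
This is the utility of~\cite{ABS25} whenever the limit exists. Our upper bounds on deviations also hold for the $\limsup$. For other quantities indexed by validators, a subscript $C$ denotes the sum over $C$.

\paragraph{Faulty voters.}
A \emph{faulty voter} proposes promptly but votes arbitrarily. It may share randomness with other faulty voters and with a coalition.

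\begin{definition}[robustness]\label{def:robust}
A rule is $(s,f)$-robust if the following hold for every network, every $M$ satisfying the time-decreasing condition, and every set $F$ of at most $f$ faulty voters.
\begin{enumerate}[(i)]
\item If all validators outside $F$ follow $\sigma^*$, each $i\notin F$ has utility at least $U_i(\sigma^*)$.
\item If $C$ is disjoint from $F$, $|C|\le s$, and all validators outside $C\cup F$ follow $\sigma^*$, then $C$ has utility at most $U_C(\sigma^*)$.
\end{enumerate}
\end{definition}

In particular, a rule that always makes $\sigma^*$ a strong equilibrium is $(n,0)$-robust.

\section{Early-proposing strong equilibria}\label{sec:eq}

Proofs for this section are in Appendix~\ref{apx:eq}.

\subsection{The pooled rule}

Write $\chi_r^i=\I[\ell_r=i]$ and define the weights
\[
g_r^i=\chi_r^i+\chi_{r-1}^i-\frac2n .
\]
They charge round $r$ to its own leader and to the previous leader, and refund the total equally. Note that $\sum_ig_r^i=0$.

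\begin{definition}[pooled rule]
Fix a pot $\beta>0$ and a threshold $m\in[n]$, and divide the rounds into consecutive epochs. Unless stated otherwise, the $q$th epoch has $q$ rounds. At the end of an epoch $I$ with $K$ rounds:
\begin{enumerate}
\item The votes of $k$ define a proposed share for each $i$, namely
$A_i^k=\beta K/n-b\sum_{r\in I}g_r^i\,v_r^k$.
\item Let $\hat A_i$ be the $m$th largest of $A_i^1,\dots,A_i^n$, or $0$ if that number is negative.
\item Validator $i$ is paid $\pi_i=\kappa\hat A_i$, where $\kappa=\beta K/\max\{\beta K,\sum_j\hat A_j\}$.
\end{enumerate}
\end{definition}

Whatever the votes, the payments for an epoch are nonnegative and total at most $\beta K$.

The pot that is needed depends on the mean length of the two rounds charged to $i$ and on the mean delay available to $i$:
\[
w_i=\E[S_r+S_{r+1}\mid\ell_r=i],\qquad \delta_i=\E[\Delta_r^*\mid\ell_r=i].
\]

\begin{definition}[sufficient pot]
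A pot $\beta$ is sufficient for a network if, for every $i$,
\[
\beta\ge b\bigl(w_i+\max\{0,\delta_i-2\Sb\}\bigr).
\]
\end{definition}

\begin{proposition}\label{prop:pot}
The pots $2b_0$ and $b_0+b\max_iw_i$ are always sufficient. The pot $b_0$ is sufficient if latencies are deterministic and satisfy the triangle inequality, and $w_i\le\tau$ for all $i$.
\end{proposition}

\subsection{Honest equilibria}

Define
\[
p_i=\frac{\beta-b(w_i-2\Sb)}{n},\qquad h_i=\E[\chi_r^iM(S_r)],\qquad U_i^*=\frac{p_i+h_i}{\Sb}.
\]
Under $\sigma^*$, $p_i$ and $h_i$ will be $i$'s block reward and MEV per round. The $w_i$ average to $2\Sb$, so $\sum_ip_i=\beta$. A pot is sufficient exactly when
\begin{equation}\label{eq:suff}
p_i\ge 2b\Sb/n\quad\text{and}\quad p_i\ge b\delta_i/n\qquad\text{for all }i.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose $M$ satisfies the time-decreasing condition. Use the pooled rule with threshold $m$ and a sufficient pot, such as $\beta=2b_0$. Then $U_i(\sigma^*)=U_i^*$ for every $i$, and $\sigma^*$ resists every coalition $C$ with $|C|<m$ or $C=[n]$. This holds even if $C$ knows all future leaders and latencies. In particular, for $m=n$, the profile $\sigma^*$ is a strong equilibrium.
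\end{theorem}

The proof rests on an inequality for a single epoch $I$. Its error term is
\begin{equation}\label{eq:Y}
Y_i=b\Bigl|\sum_{r\in I}\bigl(g_r^iS_r-\E[g_r^iS_r]\bigr)\Bigr|
+b\Bigl|\sum_{r\in I}\Bigl(\chi_r^i\Delta_r^*-\frac{\delta_i}{n}\Bigr)\Bigr|
+b\max_k\Bigl|\sum_{r\in I}g_r^i\,(l_r^k-l_{r-1}^k)\Bigr| ,
\end{equation}
which depends on nature alone. The last term is the measurement error of truthful voters. If leaders were charged only for their own rounds, it would in general grow linearly in $K$.

\begin{lemma}\label{lem:noise}
For an epoch of length $K\ge n\ln n$, we have $\E[Y_i]=O(b_0\sqrt{K\ln n/n})$, with an absolute constant. Along epochs of lengths $K=1,2,3,\dots$, we have $Y_i/K\to0$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:epoch}
Let the pot be sufficient. In an epoch of length $K$, let $x_i$ be the total delay in rounds led by $i$, and let $x=\sum_ix_i$.
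\begin{enumerate}[(a)]
\item If fewer than $m$ validators misreport, then $\pi_i\le\hat A_i\le Kp_i-bx_i+\frac{2b}{n}x+Y_i$ for all $i$.
\item If at most $\min\{m-1,n-m\}$ validators misreport and $x=0$, then $\pi_i\ge Kp_i-Y_i-\frac{p_i}{\beta}\sum_jY_j$ for all $i$.
\end{enumerate}
\end{lemma}

Part (a) contains the whole incentive argument. The term $-bx_i$ cancels any MEV that $i$ gains by waiting. What remains is a refund of $2b/n$ per unit of delay. By~\eqref{eq:suff}, this is less than $U_i^*$, the amount that $i$ would earn in that unit of time under $\sigma^*$.

\paragraph{Epochs of fixed length.}
The same lemmas bound the gain from deviating when epochs do not grow.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem~\ref{thm:main}, let all epochs have length $K\ge n\ln n$. Then a coalition with $|C|<m$ or $C=[n]$ can exceed its utility under $\sigma^*$ by at most
\[
O\Bigl(\sqrt{\frac{n\ln n}{K}}\Bigr)\cdot\frac{|C|}{n}\cdot\frac{b_0}{\Sb},
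\]
with an absolute constant.
\end{theorem}

\section{Coalition resistance with faulty voters}\label{sec:coal}

A threshold $m<n$ discards the $n-m$ lowest shares proposed for each validator. This protects against malicious voters. Proofs are in Appendix~\ref{apx:coal}.

\begin{theorem}\label{thm:robust}
If $s\ge1$ and $s+2f<n$, the pooled rule with $\beta=2b_0$ and $m=n-f$ is $(s,f)$-robust.
\end{theorem}

The price is that a coalition of size at least $m>n/2$ can dictate the division of the pot. Even so, it does not want to slow the chain down. Unlike~\cite[Theorem~5.4]{ABS25}, the next result covers all voting strategies, allows side payments, and has no low-latency hypothesis.

\begin{theorem}\label{thm:large}
In the setting of Theorem~\ref{thm:main}, suppose $m>n/2$. Let $C$ be any nonempty coalition, and let the other validators follow $\sigma^*$. The maximum utility of $C$ is $U_C^*$ if $|C|<m$, and $(\beta+h_C)/\Sb$ if $|C|\ge m$. The maximum is attained with no delay, and every strategy that attains it has $X(R)/R\to0$ almost surely.
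\end{theorem}

\section{Lower bounds}\label{sec:lb}

We now consider arbitrary reward rules. We require only that long-run payments under $\sigma^*$ are well defined: on each network, the average payment per round to $i$ converges almost surely, and the limit has a finite mean $p_i$. We call $P=\sum_ip_i$ the \emph{issuance} on that network. A static reward gives a baseline.

\begin{observation}\label{obs:static}
Paying every leader $nb_0$, regardless of the votes, is $(s,f)$-robust for all $s$ and $f$.
\end{observation}

The three theorems below assume
\begin{equation}\label{eq:quorum}
\lceil n/2\rceil+3\le c\le n-1,
\end{equation}
which holds for $c=\lfloor2n/3\rfloor+1$ whenever $n\ge14$. Proofs are in Appendix~\ref{apx:lb}.

\paragraph{The size of the pot.}
The first bound matches Theorem~\ref{thm:main} exactly.

\begin{theorem}\label{thm:lb-cost}
Assume~\eqref{eq:quorum}. An $(n,0)$-robust rule has issuance at least $2b_0$ on every network.
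\end{theorem}

To see where the factor $2$ comes from, split the validators into two halves. We construct a delay by one half that produces the same transcript as a delay by the other. The transcript also arises honestly on another network, so the rule cannot lower the total payment in response. One half is therefore fined only as much as the other is paid. The two gains from delay, of up to $b$ per unit of time each, must then be outweighed by the loss from slowing the chain.

\paragraph{The number of faults.}
The second bound shows that the condition in Theorem~\ref{thm:robust} is tight. Beyond it, no rule is cheaper than the static reward.

\begin{theorem}\label{thm:lb-faults}
Assume~\eqref{eq:quorum}. If $s,f\ge1$ and $s+2f\ge n$, an $(s,f)$-robust rule has issuance at least $nb_0$ on every network.
\end{theorem}

\paragraph{The length of the epochs.}
A rule has \emph{bounded memory} if it pays at regular intervals by applying one fixed function to the last $K$ rounds of the transcript, for some $K$. The function must be bounded on bounded sets of votes. The rule of~\cite{ABS25} is an example.

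\begin{theorem}\label{thm:lb-memory}
Assume~\eqref{eq:quorum}. For every $(2,0)$-robust rule with bounded memory and every $\varepsilon>0$, there is a network on which the issuance is at least $nb_0-\varepsilon$.
\end{theorem}

Thus changing the reward curve or the aggregator in a per-round rule cannot give exact resistance to pairs at a worst-case cost below the static one.

\section{Guidance for practice}\label{sec:practice}

\paragraph{Setting $\beta$.}
The choice $2b_0$ needs no information about the network. When prompt rounds are short compared with the timeout, Proposition~\ref{prop:pot} permits a pot close to $b_0$. Under $\sigma^*$, the long-run issuance per block equals the pot and does not vary with network speed.

\paragraph{Setting $m$.}
The threshold $m=n$ is suitable only when all validators are rational. For $n=3f+1$, a natural choice is $m=2f+1$. It resists coalitions of size $2f$ when no voter is faulty, and of size $f$ when $f$ voters are faulty.

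\paragraph{Setting $K$.}
In Theorem~\ref{thm:fixed}, the ratio $K/n$ is the expected number of blocks per validator in an epoch. For $\beta\ge b_0$, a ratio of order $\varepsilon^{-2}\ln n$ limits the gain of the coalitions covered there to an $\varepsilon$ fraction of their proportional share of the pot.

\section{Conclusion}\label{sec:concl}

In the model of~\cite{ABS25}, the timeliness vote is enough to make prompt and truthful behavior optimal for every coalition. Under~\eqref{eq:quorum}, the least issuance that achieves this on all networks is exactly $2b_0$ per block.

The result inherits the limits of that model. Latencies are exogenous, so a leader cannot deliver its block late to selected voters. Utilities are nominal, so nobody benefits from destroying another validator's reward. We also do not claim that $\sigma^*$ is the only Nash equilibrium. Relaxing the first two assumptions is a natural next step. Another is to find the least issuance of an $(s,f)$-robust rule when $s+2f<n$, for which we have only the upper bound $2b_0$.

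\appendix

\section{Equilibria Results (Section~\ref{sec:eq})}\label{apx:eq}

\subsection{Sufficient pots}

\begin{lemma}\label{lem:ranges}
Almost surely, $S_r\le2\tau$, $l_r^k\le2\tau$ and $\Delta_r^*\le\tau$. Moreover, $w_i+\delta_i\le2\tau$ for every $i$, and hence $\Sb\le\tau$.
\end{lemma}

\begin{proof}
Regard $S_r$, $E_r$ and $\Delta_r^*$ as functions of $(\omega_{r-1},\omega_r)$. Let $\omega,\omega'$ be independent draws with block latencies $l,l'$, and let $d_{(1)}\le\dots\le d_{(n)}$ be the sorted coordinates of $l'-l$. Since $2c\ge n+1$,
\[
E(\omega,\omega')+E(\omega',\omega)=d_{(c)}-d_{(n+1-c)}\ge0 .
\]
By the definition of $\Delta^*$, this gives
\[
S(\omega,\omega')+S(\omega',\omega)+\Delta^*(\omega,\omega')+\Delta^*(\omega',\omega)\le2\tau .
\]
All four terms are nonnegative almost surely, so $S_r\le2\tau$. Given that $\omega'$ has leader $i$, the first three terms have total expectation $w_i+\delta_i$. Hence $w_i+\delta_i\le2\tau$, and averaging over $i$ gives $2\Sb\le2\tau$.

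On the event $\ell_{r+1}=k$ we have $l_r^k\le S_{r+1}\le2\tau$. This event has positive probability and is independent of $l_r^k$, so $l_r^k\le2\tau$ almost surely.

Finally, at least $c$ validators have $l_{r-1}^k\le S_r$, and at least $c$ have $l_r^k-l_{r-1}^k\le E_r$. Some $k$ has both properties. Thus $S_r+E_r\ge l_r^k\ge0$, and $\Delta_r^*\le\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
The first two claims follow from $w_i+\delta_i\le2\tau$ and $0\le\delta_i\le\tau$.

For the third, it remains to show $w_i+\delta_i-2\Sb\le\tau$. Let $S^{j,i}$ and $E^{j,i}$ be the values of $S_r$ and $E_r$ when $(\ell_{r-1},\ell_r)=(j,i)$. Fix validators $i,j,y,z$. At least $c$ validators $k$ satisfy $L_{i\to k}-L_{j\to k}\le E^{j,i}$, and at least $c$ satisfy $L_{j\to k}+L_{k\to y}\le S^{j,y}$. For a $k$ that satisfies both,
\[
L_{i\to y}\le L_{i\to k}+L_{k\to y}\le E^{j,i}+S^{j,y}.
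\]
Since $L_{i\to k}\le L_{i\to y}+L_{y\to k}$ for every $k$, we also have $S^{i,z}\le L_{i\to y}+S^{y,z}$. Therefore
\[
S^{i,z}-E^{j,i}\le S^{j,y}+S^{y,z}.
\]
Average over $j,y,z$. The left side becomes $w_i+\delta_i-\tau$ and the right side becomes $2\Sb$.
\end{proof}

\subsection{Measurement error}

We use a standard exponential-moment bound.

\begin{lemma}\label{lem:conc}
Consider at most $n+2$ sequences of the form $z_r=z(\omega_{r-1},\omega_r,\omega_{r+1})$, each with $|z_r|\le4\tau$ and $\E[z_r^2]\le8\tau^2/n$. For an epoch $I$ of length $K$, let $G$ be the maximum of $|\sum_{r\in I}(z_r-\E z_r)|$ over these sequences. If $K\ge n\ln n$, then $\E[G]=O(\tau\sqrt{K\ln n/n})$. Along epochs of lengths $K=1,2,\dots$, we have $G/K\to0$ almost surely.
\end{lemma}

\begin{proof}
Split each sum according to $r\bmod3$. Each part is a sum of independent terms. Let $G'$ be the maximum of these parts and their negatives, so that $G\le3G'$. Let $0<\lambda\le1/(8\tau)$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\pm\lambda(z_r-\E z_r))\le\exp(8\lambda^2\tau^2/n)$. Hence
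\[
\E\exp(\lambda G')\le6(n+2)\exp(8K\lambda^2\tau^2/n).
\]
By Jensen's inequality, $\E[G']\le\ln(6n+12)/\lambda+8K\lambda\tau^2/n$. The choice $\lambda=\sqrt{n\ln n/K}/(8\tau)$ gives the first claim. With $\lambda=1/(8\tau\sqrt K)$, Markov's inequality gives
\[
\Pr[G'\ge\tau K^{2/3}]\le6e(n+2)\exp(-K^{1/6}/8).
\]
This is summable in $K$, so the second claim follows from the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $I=\{r_0+1,\dots,r_1\}$. Since $g_r^i-g_{r+1}^i=\chi_{r-1}^i-\chi_{r+1}^i$, summation by parts gives
\[
\sum_{r\in I}g_r^i\,(l_r^k-l_{r-1}^k)
=\sum_{r\in I}l_r^k\,(\chi_{r-1}^i-\chi_{r+1}^i)+g_{r_1+1}^il_{r_1}^k-g_{r_0+1}^il_{r_0}^k .
\]
Each term of the sum on the right has mean zero, because $l_r^k$ is independent of $\ell_{r-1}$ and $\ell_{r+1}$, and these leaders have the same distribution. The two boundary terms total at most $8\tau$ in absolute value.

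We have $|g_r^i|\le2$, $\E[(g_r^i)^2]\le2/n$ and $\E[(\chi_{r-1}^i-\chi_{r+1}^i)^2]\le2/n$. By Lemma~\ref{lem:ranges}, the $n+2$ sequences
\[
g_r^iS_r,\qquad\chi_r^i\Delta_r^*,\qquad l_r^k\,(\chi_{r-1}^i-\chi_{r+1}^i)\quad(k\in[n])
\]
therefore satisfy the hypotheses of Lemma~\ref{lem:conc}. Both claims follow from $Y_i\le b(3G+8\tau)$.
\end{proof}

\subsection{Payments in one epoch}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We have $\E[g_r^iS_r]=(w_i-2\Sb)/n$, so $p_i=\beta/n-b\,\E[g_r^iS_r]$. Let $k$ be truthful. Substituting $v_r^k=V_r^k$ and using the first and third terms of~\eqref{eq:Y},
\begin{equation}\label{eq:truthful}
\Bigl|A_i^k-Kp_i+b\sum_{r\in I}g_r^i\Delta_r\Bigr|\le Y_i .
\end{equation}

(a) Let $Z=Kp_i-bx_i+\frac{2b}{n}x+Y_i$. Delays are nonnegative, so $\sum_{r\in I}g_r^i\Delta_r\ge x_i-2x/n$. By~\eqref{eq:truthful}, every truthful $k$ has $A_i^k\le Z$. One of the $m$ largest proposed shares comes from a truthful voter, so the $m$th largest is at most $Z$.

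It remains to check that $Z\ge0$, since negative shares are rounded up to zero. By the second term of~\eqref{eq:Y} and by~\eqref{eq:suff},
\[
bx_i\le b\sum_{r\in I}\chi_r^i\Delta_r^*\le\frac{bK\delta_i}{n}+Y_i\le Kp_i+Y_i .
\]
Thus $Z\ge0$, and $\pi_i\le\hat A_i\le Z$.

(b) At least $m$ voters are truthful, so~\eqref{eq:truthful} gives $\hat A_i\ge Kp_i-Y_i$. By (a), $\sum_j\hat A_j\le\beta K+\sum_jY_j$. Hence $1\ge\kappa\ge1-\sum_jY_j/(\beta K)$, and
\[
\pi_i\ge\kappa Kp_i-Y_i\ge Kp_i-\frac{p_i}{\beta}\sum_jY_j-Y_i .\qedhere
\]
\end{proof}

\subsection{Long-run utilities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the event that $Y_i/K\to0$ along the epochs for every $i$, and that
\begin{equation}\label{eq:lln}
\sum_{r=1}^RS_r=R\Sb+o(R),\qquad\sum_{r=1}^R\chi_r^iM(S_r)=Rh_i+o(R)\quad\text{for every }i.
\end{equation}
It has probability one, by Lemma~\ref{lem:noise} and the strong law of large numbers applied separately to odd and even rounds. It does not depend on the strategies. We fix an outcome in this event and allow arbitrary feasible delays and votes, so foreknowledge is irrelevant.

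The errors $Y_i$ of the epochs completed by round $R$ sum to $o(R)$. The unfinished epoch has $O(\sqrt R)$ rounds, each with delay at most $\tau$.

\emph{Utility under $\sigma^*$.} By both parts of Lemma~\ref{lem:epoch}, validator $i$ is paid $Rp_i+o(R)$ in the first $R$ rounds. With~\eqref{eq:lln}, this gives $W_i(R)/T(R)\to U_i^*$.

\emph{Deviations.} Let $C$ be nonempty, and suppose that in each epoch fewer than $m$ validators misreport. Let $X_C(R)$ be the total delay in rounds up to $R$ that are led by $C$. Summing Lemma~\ref{lem:epoch}(a), the block rewards of $C$ are at most
\[
Rp_C-bX_C(R)+\frac{2b|C|}{n}X(R)+o(R).
\]
By~\eqref{eq:mev} and~\eqref{eq:lln}, its MEV is at most $Rh_C+bX_C(R)+o(R)$. Therefore
\begin{equation}\label{eq:W}
W_C(R)\le R\,\Sb\,U_C^*+\frac{2b|C|}{n}X(R)+o(R).
\end{equation}
For $C=[n]$, inequality~\eqref{eq:W} holds whatever the votes are. Indeed, the block rewards total at most $\beta R=Rp_C$, and the MEV is at most $Rh_C+bX(R)+o(R)$.

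Since $T(R)=R\Sb+X(R)+o(R)$, we can rewrite~\eqref{eq:W} as
\begin{equation}\label{eq:key}
W_C(R)-U_C^*\,T(R)\le-\gamma_C\,X(R)+o(R),\qquad\text{where }\gamma_C=U_C^*-\frac{2b|C|}{n}.
\end{equation}
By~\eqref{eq:suff}, $\gamma_C\ge h_C/\Sb>0$. Dividing by $T(R)\ge R\Sb-o(R)$ gives $\limsup W_C(R)/T(R)\le U_C^*$.

\emph{Subgames.} The event above is unaffected by changing finitely many $\omega_r$. It therefore has probability one after any history, under any beliefs about the past. Actions taken in that history affect finitely many epochs, and so change $W_C$, $X$ and $T$ by bounded amounts. Both conclusions thus hold after every history.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $y=\max_i\E[Y_i]$. For fixed $K$, the errors $Y_i$ of successive epochs are bounded, stationary and have a finite range of dependence. By the strong law, their sum up to round $R$ is at most $Ry/K+o(R)$ almost surely.

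The proof of~\eqref{eq:key} now gives the same inequality with an extra term $R|C|y/K$ on the right. Every deviation therefore has $\limsup W_C(R)/T(R)\le U_C^*+|C|y/(K\Sb)$.

Summing~\eqref{eq:suff} gives $\beta\ge2b\Sb$, so $p_i\le(\beta+2b\Sb)/n\le2\beta/n$. By Lemma~\ref{lem:epoch}(b), the utility of $C$ under $\sigma^*$ is then at least $U_C^*-3|C|y/(K\Sb)$. The gain is at most $4|C|y/(K\Sb)$, and Lemma~\ref{lem:noise} bounds $y$.
\end{proof}

\section{Coalition Resistance Results (Section~\ref{sec:coal})}\label{apx:coal}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
With $m=n-f$, we have $s+f<m$ and $f\le\min\{m-1,n-m\}$. In case (i) of Definition~\ref{def:robust}, nobody delays and at most $f$ validators misreport. Both parts of Lemma~\ref{lem:epoch} apply, so each $i$ has utility $U_i^*$. In case (ii), fewer than $m$ validators misreport, so~\eqref{eq:key} applies.
\end{proof}

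\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $U$ be the claimed maximum. We show that $U$ is attained without delay, and that for some $\gamma>0$ every strategy of $C$ satisfies
\begin{equation}\label{eq:strict}
W_C(R)-U\,T(R)\le-\gamma X(R)+o(R)\qquad\text{almost surely.}
\end{equation}
This suffices. Inequality~\eqref{eq:strict} gives $\limsup W_C(R)/T(R)\le U$. Since $T(R)\le3\tau R$, it also gives $\liminf W_C(R)/T(R)<U$ whenever $\limsup X(R)/R>0$. An optimal strategy must therefore have $X(R)/R\to0$ almost surely.

For $|C|<m$, the profile $\sigma^*$ attains $U$, and~\eqref{eq:strict} is~\eqref{eq:key}.

Now let $|C|\ge m$. Block rewards total at most $\beta R$, so $W_C(R)\le R(\beta+h_C)+bX(R)+o(R)$. As $U\ge\beta/\Sb\ge2b$, inequality~\eqref{eq:strict} holds with $\gamma=b$.

To attain $U$, let $\alpha=|C|/n$. All members propose at once and vote $v_r^k=\frac{\beta}{b\alpha}\I[\ell_r\notin C]$. They propose the same share $A_i$ for each $i$. There are at least $m$ members and fewer than $m$ outsiders, so $A_i$ is the $m$th largest proposed share. We compute
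\[
\E\bigl[g_r^i\,\I[\ell_r\notin C]\bigr]=\frac{\I[i\notin C]-(1-\alpha)}{n}.
\]
Apply Lemma~\ref{lem:conc} to $\tau g_r^i\,\I[\ell_r\notin C]$. Almost surely, $A_i/K$ tends to $0$ for $i\notin C$ and to $\beta/|C|$ for $i\in C$. Hence $\kappa\to1$, and $C$ is paid $\beta R-o(R)$. Its utility is $U$.
\end{proof}

\section{Lower Bound Results (Section~\ref{sec:lb})}\label{apx:lb}

\begin{proof}[Proof of Observation~\ref{obs:static}]
Votes have no effect, which gives (i). For nonempty $C$, we have $U_C(\sigma^*)=(|C|b_0+h_C)/\Sb\ge b$, because $\Sb\le\tau$. By~\eqref{eq:mev}, any deviation has
\[
W_C(R)\le R(|C|b_0+h_C)+bX(R)+o(R)\le U_C(\sigma^*)\,T(R)+o(R).\qedhere
\]
\end{proof}

\subsection{Nearly uniform networks}

Fix $0<\eta<\min\{\tau/6,b/2\}$, and set $a=\tau/2-2\eta$ and $\mu=b-2\eta$. Then $a>\eta$. Call a network \emph{nearly uniform} if self-latencies are zero and all other latencies lie in $[a,a+\eta]$.

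We refer to $l_{r-1}^k+u_r^k$ as the length of the \emph{path through $k$}. The paths through $\ell_{r-1}$ and $\ell_r$ have length at most $a+\eta<2a$, and the direct latency $l_{r-1}^{\ell_r}$ obeys the same bound. Paths through \emph{third parties}, meaning all other validators, have length in $[2a,2a+2\eta]$. Since $c\ge3$, the start time $S_r$ is the $c$th smallest path length and lies in $[2a,2a+2\eta]$.

Every $k\ne\ell_{r-1}$ has $l_r^k-l_{r-1}^k\le\eta$, and $c\le n-1$, so $E_r\le\eta$. Thus $\Delta_r^*\ge\eta$. These networks satisfy our standing assumptions, and a delay of up to $\eta$ is always feasible.

All three proofs use the MEV function
\[
M(x)=\eta(1+x)+\mu\max\{0,x-2a\}.
\]
It is positive and increasing, and it satisfies the time-decreasing condition. On a nearly uniform network, a delay of $\Delta$ adds at least $\mu\Delta$ to the MEV. As $\eta\to0$, we have $\mu\to b$ and $2a\to\tau$, and $h:=\sum_ih_i\le M(2a+2\eta)\to0$.

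\subsection{The size of the pot}

\begin{proof}[Proof of Theorem~\ref{thm:lb-cost}]
First, the issuance $P$ is the same on all networks. On any network, the coalition $[n]$ can propose promptly while sampling its votes as they would arise under $\sigma^*$ on another network, given the leaders. This changes neither MEV nor elapsed time, and it yields the issuance of the other network. By robustness, that issuance cannot be larger.

Split $[n]$ into groups $J_1,J_2$ of size at most $\lceil n/2\rceil$. In the network $\N$, the latency between distinct validators is $a+\eta$ within a group and $a$ across groups. The network $\N'$ is the same, except that latencies from $J_1$ to $J_2$ are $a+\eta$. Self-latencies are zero, so both are nearly uniform. Primes denote quantities on $\N'$. Let $\xi_r=\I[\ell_r\in J_1]$.

Suppose $\ell_{r-1}$ and $\ell_r$ are in the same group. On both networks, paths through third parties in that group have length $2a+2\eta$. The other paths are shorter, and there are at most $\lceil n/2\rceil+2<c$ of them. Hence $S_r=S_r'=2a+2\eta$.

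Suppose instead that the leaders are in different groups. Every third-party path has one hop within a group and one hop from the group of $\ell_{r-1}$ to that of $\ell_r$. So $S_r=2a+\eta$, and $S_r'$ is larger by $\eta$ exactly when $\ell_{r-1}\in J_1$. In all cases,
\[
S_r'=S_r+\eta\,\xi_{r-1}(1-\xi_r),\qquad (l_r^k)'=l_r^k+\eta\,\xi_r\,\I[k\in J_2].
\]
The durations observed under $\sigma^*$ therefore satisfy
\[
(V_r^k)'-V_r^k=
\begin{cases}
\eta\,\xi_{r-1}(1-\xi_r)&\text{if }k\in J_1,\\
\eta\,\xi_r(1-\xi_{r-1})&\text{if }k\in J_2.
\end{cases}
\]

Now let $J$ be either group, and consider the following deviation on $\N$. Members of $J$ delay by $\eta$ whenever the previous leader is outside $J$. They always vote $(V_r^k)'$, which is determined by the last two leaders. By the last display, the truthful votes of the other group also equal $(V_r^k)'$. The transcript is thus exactly that of $\sigma^*$ on $\N'$.

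For either choice of $J$, the average delay per round is $x=\eta|J_1||J_2|/n^2>0$. With $\Sb$ and $h_J$ taken on $\N$, robustness gives
\[
\frac{p_J'+h_J+\mu x}{\Sb+x}\le\frac{p_J+h_J}{\Sb},
\qquad\text{that is,}\qquad
p_J'-p_J+\mu x\le x\,\frac{p_J+h_J}{\Sb}.
\]
Add the inequalities for $J_1$ and $J_2$. Since $P'=P$, we obtain $P+h\ge2\mu\Sb\ge4\mu a$. The number $P$ does not depend on $\eta$, so letting $\eta\to0$ gives $P\ge2b\tau$.
\end{proof}

\subsection{The number of faults}

\begin{proof}[Proof of Theorem~\ref{thm:lb-faults}]
Replace $s$ by $\min\{s,n-1\}$. Since $f\ge1$, we still have $s+2f\ge n$.

We first show that $p_i$ does not depend on the network. Take any networks $\N,\N'$ and any set $C$ of size $s$. Split the remaining validators into sets $F,F'$ of size at most $f$. Consider the following distribution of transcripts. Given the leaders, the votes of $C\cup F$ are drawn as under $\sigma^*$ on $\N'$, and the votes of $F'$ are drawn independently as under $\sigma^*$ on $\N$.

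This distribution arises on $\N'$ when $F'$ is faulty and everyone else follows $\sigma^*$. Nobody delays, so by (i) the expected $\liminf$ of the payment per round to $C$ is at least $p_C'$. It also arises on $\N$ when $F$ is faulty and $C$ misreports without delaying. By (ii), the same quantity is at most $p_C$.

Hence $p_C'\le p_C$, and equality holds by symmetry. The differences $p_i'-p_i$ thus sum to zero over every set of size $s$, where $1\le s\le n-1$. Exchanging one element of such a set shows that the differences are all equal, so they are all zero.

Now let $\N$ have zero self-latencies and latency $a$ between all distinct validators, so that $S_r=2a$. Fix $i$, and obtain $\N'$ by raising the latency from $i$ to each other validator to $a+\eta$. If $\ell_{r-1}=i$, all third-party paths on $\N'$ have length $2a+\eta$. Otherwise at most one path is longer than $2a$, and $c\le n-1$. Thus $S_r'=S_r+\eta\chi_{r-1}^i$. For $k\ne i$, it follows that
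\[
(V_r^k)'-V_r^k=\eta\chi_{r-1}^i+\eta(\chi_r^i-\chi_{r-1}^i)=\eta\chi_r^i .
\]
On $\N$, validator $i$ can therefore reproduce the transcript of $\sigma^*$ on $\N'$ by delaying each of its blocks by $\eta$ and voting $(V_r^i)'$. Its payment per round stays $p_i'=p_i$. By (ii),
\[
\frac{p_i+h_i+\mu\eta/n}{2a+\eta/n}\le\frac{p_i+h_i}{2a},
\]
so $p_i+h_i\ge2a\mu$. Letting $\eta\to0$ gives $p_i\ge b_0$ for every $i$.
\end{proof}

\subsection{The length of the epochs}

\begin{proof}[Proof of Theorem~\ref{thm:lb-memory}]
Let $\varphi$ be a Lipschitz probability density on $\mathbb{R}$ supported on $[a,a+\eta]$. Take the nearly uniform network in which every latency between distinct validators has density $\varphi$.

\emph{The votes have a Lipschitz density.} Condition on $\ell_0,\dots,\ell_K$, and let $\tilde l_r=(l_r^k)_{k\ne\ell_r}$. Given the earlier rounds, $S_r$ is a fixed order statistic of the independent variables $l_{r-1}^k+u_r^k$, where $k$ ranges over the third parties. Its conditional density at $y$ is a finite sum of products of $\varphi$ and its distribution function, evaluated at the points $y-l_{r-1}^k$. This density is bounded and Lipschitz in $(y,\tilde l_{r-1})$. The vector $\tilde l_r$ is independent of $S_r$ and of the earlier rounds. So
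\[
(\tilde l_0,S_1,\tilde l_1,\dots,S_K,\tilde l_K)
\]
has a Lipschitz density with compact support.

Under $\sigma^*$, the map from this vector to $(\tilde l_0,V_1,\dots,V_K)$ is a linear bijection. Its inverse is given recursively by $S_r=V_r^{\ell_r}+l_{r-1}^{\ell_r}$ and $l_r^k=V_r^k-S_r+l_{r-1}^k$. Integrating out $\tilde l_0$, the votes of $K$ consecutive rounds have a Lipschitz density $\rho$ with compact support, given the leaders.

\emph{Payments are differentiable.} Fix $i$. For $\theta\in\mathbb{R}^n$, modify the transcript of $\sigma^*$ by adding $\theta_k$ to the vote of each $k$ in every round led by $i$. Let $\Phi_j(\theta)$ be the resulting long-run payment per round to $j$. By the strong law, $\Phi_j(\theta)$ is a finite linear combination, over sequences of leaders, of integrals
\[
\int\pi_j(v)\,\rho(v-D\theta)\,dv .
\]
Here $\pi_j$ is the payment function, which is bounded on bounded sets, and $D$ is a linear map. By Rademacher's theorem, $\rho$ is differentiable almost everywhere. For $\|\theta\|\le1$, its difference quotients are bounded and vanish outside a fixed compact set. Dominated convergence shows that $\Phi_j$ is differentiable at $0$.

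\emph{The derivative vanishes.} Validator $k$ can choose $\theta_k$ of either sign without changing MEV or elapsed time. Since $\{k\}$ cannot gain, $\partial_k\Phi_k(0)=0$ for every $k$, including $k=i$. Since $\{i,k\}$ cannot gain, $\partial_k(\Phi_i+\Phi_k)(0)=0$ for $k\ne i$. Hence $\nabla\Phi_i(0)=0$.

\emph{Small delays go unpunished.} Suppose $i$ delays each of its blocks by $t\in(0,\eta]$, and everyone votes truthfully. This produces the transcript with $\theta=(t,\dots,t)$, so $i$ is paid $p_i+o(t)$ per round. Robustness gives
\[
\frac{p_i+o(t)+h_i+\mu t/n}{\Sb+t/n}\le\frac{p_i+h_i}{\Sb}.
\]
Letting $t\to0$ yields $p_i+h_i\ge\mu\Sb\ge2a\mu$. Summing over $i$, the issuance on this network is at least $2na\mu-h$. This tends to $nb_0$ as $\eta\to0$.
\end{proof}

\end{document}
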